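\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bv}{\bm{\vartheta}}
\newcommand{\cml}{\hat{\bm{\theta}}_{CML}}
\newcommand{\cls}{\hat{\bm{\theta}}_{CLS}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\step}[1]{\smallskip\noindent{\bf #1}}

\begin{document}
\title{A short proof of the likelihood asymptotics for the mixture thinning
integer-valued threshold autoregressive process}
\author{Claude}
\date{Autonomous unpublished manuscript}
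\maketitle

\begin{center}
\begin{minipage}{13.5cm}
{\bf Abstract}
We give a short proof of the theorem of Sheng, Wang and Sun that the conditional
maximum likelihood (CML) estimator of the BiNB-MTTINAR(1) process is consistent and
asymptotically normal. Fatou's lemma shows that every transition matrix which fits the
data at least as well as the true one converges to it. The parameter is an explicit
smooth function of three entries of that matrix, and this one identity yields both
consistency and the nonsingularity of the information. No general theorem on estimators
is used. The proof covers the global maximizer over the whole open parameter space and
any initial distribution. The least squares theorems and the consistency of the CML
threshold estimator follow in a few more lines.

\smallskip
{\bf Keywords:} Count time series; Threshold model; Thinning operator; Conditional
maximum likelihood.
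\end{minipage}
\end{center}

\section{Introduction}
In a threshold autoregression (Tong, 1983), the dynamics of a series change when a past
value crosses a fixed level. Several versions are available for counts. Monteiro et al.\
(2012) used binomial thinning in both regimes, Yang et al.\ (2018) used negative binomial
thinning, and Wang et al.\ (2014) studied a threshold Poisson autoregression. Sheng et
al.\ (2023) let the operator itself change at the threshold, and called the result the
BiNB-MTTINAR(1) process. Their main result on inference, Theorem 3.2 of that paper, is
the consistency and asymptotic normality of the conditional maximum likelihood (CML)
estimator.

Results of this kind are usually proved by checking the hypotheses of a general theorem.
A common choice is the theory of Billingsley (1961), which asks for bounds on third
derivatives and for a nonsingular information matrix; see Franke and Seligmann (1993)
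and, more recently, Fan and Wang (2024). The only earlier argument we know for the
present model is that of Sheng et al.\ (2023). They treat recurrence by iterating the
thinning operators along all sequences of regimes, and bound the moments one order at a
time. They then appeal to Theorems 4.1.2 and 4.1.3 of Amemiya (1985), for which they
compute mixed derivatives of the log-likelihood. These general theorems concern a
suitable local maximizer, and they leave identifiability and nonsingularity to be
established separately.

Our proof takes the transition matrix, rather than the parameter, as the object to be
estimated. Its entries lie in $[0,1]$, so limit points exist automatically, and the
negative log-likelihood is a sum of nonnegative terms, so Fatou's lemma identifies them.
This removes the uniform law of large numbers and any study of the likelihood near the
boundary of the parameter space. To return to the parameter we need only the
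probabilities of jumping to $0$ from the states $0$, $1$ and $r+1$, where $r$ is the
threshold. They contain no convolution and can be inverted by hand. Continuity of the
inverse gives consistency, and its differentiability gives nonsingularity. No derivative
of the likelihood has to be written out, and none beyond the second is estimated.

The ingredients have classical sources. The closest is Rao (1958), who proved for
independent observations on countably many cells that the fitted distribution is
consistent, and hence so is any parameter that is a continuous function of it. We adapt
this plan to transition counts. Allowing defective limit distributions is a device found
in Kiefer and Wolfowitz (1956) and Bahadur (1971); Drost et al.\ (2009) use a
compactification for semiparametric INAR models. Our termwise bound on derivatives is a
crude form of the missing-data identities of Louis (1982), which appear for INAR models
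in Freeland and McCabe (2004) and Drost et al.\ (2008). The drift argument follows Foster
(1953) and Tweedie (1983), and the final expansion of the score is the usual one of
Cram\'er (1946). What is offered here is their combination with the three-entry inversion
into a short and complete proof.

Section 2 recalls the model and states three propositions. Section 3 states the main
theorem and three by-products; the theorems carry the same numbers as in Sheng et al.\
(2023). Section 4 concludes. The Appendix contains all the proofs, none of which uses a
result of that paper.

\section{The BiNB-MTTINAR(1) model}
Fix an integer $r\ge1$ and $R\in\{0,1\}$. If $R=0$, the two regimes are
$A_1=\{0,\dots,r\}$ and $A_2=\{r+1,r+2,\dots\}$. If $R=1$, the two sets are exchanged.
The parameter is $\bt=(\phi_1,\phi_2,\lambda)^\T\in\Theta=(0,1)^2\times(0,\infty)$.

\begin{defn}[Sheng et al., 2023]
A BiNB-MTTINAR(1) process is a Markov chain on $\N$ with
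\[
X_t=\begin{cases}\phi_1\circ X_{t-1}+Z_{1,t},&X_{t-1}\in A_1,\\
\phi_2\ast X_{t-1}+Z_{2,t},&X_{t-1}\in A_2,\end{cases}
\]
where
\begin{enumerate}[(i)]\setlength{\itemsep}{0pt}
\item $\phi_1\circ i$ is a sum of $i$ Bernoulli variables of mean $\phi_1$ (Steutel and
van Harn, 1979);
\item $\phi_2\ast i$ is a sum of $i$ geometric variables on $\N$ of mean $\phi_2$
(Risti\'c et al., 2009);
\item $Z_{1,t}$ is Poisson and $Z_{2,t}$ is geometric on $\N$, both of mean $\lambda$;
\item the variables drawn at time $t$ are independent of each other and of the past.
\end{enumerate}
\end{defn}

\begin{remark}
The condition $r\ge1$ is implicit in Sheng et al.\ (2023) and is necessary. Without it
the lower regime contains no positive state, so its thinning parameter has no effect on
the process and cannot be estimated. We do not assume $\phi_1\ne\phi_2$, and $X_0$ may
have any distribution.
\end{remark}

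For $i\in A_k$ the transition probability is $P_{\bt}(i,j)=p_k(i,j)$, where
\begin{equation}\label{trans}
\begin{split}
p_1(i,j)&=\sum_{m=0}^{\min(i,j)}\binom im\phi_1^m(1-\phi_1)^{i-m}\,
e^{-\lambda}\frac{\lambda^{j-m}}{(j-m)!},\\
p_2(i,j)&=\sum_{m=0}^{j}\binom{i+m-1}{m}\frac{\phi_2^m}{(1+\phi_2)^{i+m}}\,
\frac{\lambda^{j-m}}{(1+\lambda)^{j-m+1}}.
\end{split}
\end{equation}
When $i=0$, only the term $m=0$ is present, with binomial coefficient $1$. All these
probabilities are positive. Adding the means and variances of independent variables
gives, for $i\in A_k$,
\begin{equation}\label{mv}
\E(X_t\mid X_{t-1}=i)=\phi_ki+\lambda,\qquad
\mathrm{Var}(X_t\mid X_{t-1}=i)=\sigma_k^2i+b_k,
\end{equation}
with $\sigma_1^2=\phi_1(1-\phi_1)$, $\sigma_2^2=\phi_2(1+\phi_2)$, $b_1=\lambda$ and
$b_2=\lambda(1+\lambda)$. Let $\bt_0\in\Theta$ be the true value and write
$P=P_{\bt_0}$.

\begin{proposition}\label{erg}
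The chain is irreducible, aperiodic and positive recurrent. Its stationary distribution
$\pi$ is positive at every state and has finite moments of all orders.
\end{proposition}

For a function $f$ on $\N^2$, put
\[
\nu_n(f)=\frac1n\sum_{t=1}^nf(X_{t-1},X_t),\qquad
\nu(f)=\sum_{i,j}\pi_iP(i,j)f(i,j).
\]
The masses of these two distributions are written $\nu_n(i,j)$ and $\nu(i,j)$; note that
$\nu(i,j)>0$. Let $w(i,j)=1+i+j$. A function, or a sequence of functions, is called
\emph{polynomially bounded} if it is bounded in norm by a single function $Cw^q$.

\begin{proposition}\label{lim}
\begin{enumerate}[(i)]\setlength{\itemsep}{0pt}
\item There is an event $\Omega_0$ of probability one on which $\nu_n(f_n)\to\nu(f)$ for
every polynomially bounded sequence $f_n$ with pointwise limit $f$.
\item If $f:\N^2\to\mathbb{R}^d$ is polynomially bounded and $\sum_jP(i,j)f(i,j)=\bm0$
for all $i$, then $\sqrt n\,\nu_n(f)\dto N(\bm0,\nu(ff^\T))$.
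\end{enumerate}
\end{proposition}

Since one event serves for all sequences in (i), the functions $f_n$ may depend on the
data. The last proposition collects what the main theorem needs from (\ref{trans}).
Derivatives are taken with respect to $\bt$.

\begin{proposition}\label{ker}
\begin{enumerate}[(i)]\setlength{\itemsep}{0pt}
\item There is a smooth map $G:(0,1)^3\to\mathbb{R}^3$ such that
\begin{equation}\label{inv}
\bt=G\big(P_{\bt}(0,0),\,P_{\bt}(1,0),\,P_{\bt}(r+1,0)\big),\qquad\bt\in\Theta.
\end{equation}
\item For each compact $K\subset\Theta$ there is a constant $C$ such that, for $\bt\in K$,
\[
|\log P_{\bt}|\le Cw^2,\qquad\|\nabla P_{\bt}\|\le CwP_{\bt},\qquad
\|\nabla^2P_{\bt}\|\le Cw^2P_{\bt}.
\]
\item For all $i$ and $\bt$, $\sum_j\nabla P_{\bt}(i,j)=\bm0$ and
$\sum_j\nabla^2P_{\bt}(i,j)=\bm0$.
\end{enumerate}
\end{proposition}

\section{Parameter Estimation for the BiNB-MTTINAR(1) model}
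The data are $X_0,\dots,X_n$. The value of $R$ is known, and so is $r$ except in
Sect.~3.3. The main result is Theorem \ref{main}, whose proof does not use the other
statements of this section.

\subsection{CLS Estimation}
Let $z(i)=(i1_{A_1}(i),\,i1_{A_2}(i),\,1)^\T$ and $U(i,j)=j-z(i)^\T\bt_0$. The conditional
least squares (CLS) estimator $\cls$ minimizes $\sum_{t=1}^n(X_t-z(X_{t-1})^\T\bt)^2$ over
$\mathbb{R}^3$.

\begin{thm}\label{clsthm}
The estimator $\cls$ is strongly consistent and
$\sqrt n(\cls-\bt_0)\dto N(\bm0,\bm V^{-1}\bm W\bm V^{-1})$, where $\bm V=\nu(zz^\T)$ and
$\bm W=\nu(U^2zz^\T)$.
\end{thm}

\subsection{CML Estimation}
The log-likelihood given $X_0$ is
\[
\ell_n(\bt)=\sum_{t=1}^n\log P_{\bt}(X_{t-1},X_t)=n\,\nu_n(\log P_{\bt}).
\]
Let $\cml$ be any function of the data that maximizes $\ell_n$ over $\Theta$ whenever a
maximizer exists. Define
\[
s=\nabla\log P_{\bt}\big|_{\bt_0},\qquad\bm I=\nu(ss^\T),\qquad
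\bm J=\nu\big(\nabla^2\log P_{\bt}\big|_{\bt_0}\big).
\]

\begin{thm}\label{main}
Let $\bt_0\in\Theta$ be arbitrary. Almost surely, $\ell_n$ attains its maximum over
$\Theta$ for all large $n$, and $\cml\to\bt_0$. The matrix $\bm I=-\bm J$ is finite and
positive definite, and
\[
\sqrt n(\cml-\bt_0)\dto N(\bm0,\bm J^{-1}\bm I\bm J^{-1})=N(\bm0,\bm I^{-1}).
\]
\end{thm}

\subsection{Inference for the Threshold $r$}
Write $\ell_n(\bt,r')$ for the log-likelihood computed with threshold $r'$. Sheng et al.\
(2023) estimate $r$ by maximizing it, and assess the estimator by simulation. The first
step in the proof of Theorem \ref{main} justifies this procedure, even when
$\phi_1=\phi_2$.

\begin{corollary}\label{thr}
Almost surely, for all large $n$, we have $\ell_n(\bt,r')<\ell_n(\bt_0,r)$ for every
$\bt\in\Theta$ and every $r'\in\N\setminus\{r\}$. Hence, if the search range in $\N$
eventually contains $r$, the CML estimator of the threshold eventually equals $r$, and
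Theorem \ref{main} holds with the threshold estimated.
\end{corollary}

\subsection{Conditional Variance parameters}
Let $\bv_0$ be the true value of $(\sigma_1^2,\sigma_2^2,b_1,b_2)^\T$, and put
\[
y(i)=(i1_{A_1}(i),\,i1_{A_2}(i),\,1_{A_1}(i),\,1_{A_2}(i))^\T,\qquad D=U^2-y^\T\bv_0.
\]
Let $\hat{\bv}$ be the least squares coefficient in the regression of
$(X_t-z(X_{t-1})^\T\cls)^2$ on $y(X_{t-1})$.

\begin{thm}\label{varthm}
The estimator $\hat{\bv}$ is strongly consistent and
$\sqrt n(\hat{\bv}-\bv_0)\dto N(\bm0,\tilde{\bm V}^{-1}\tilde{\bm W}\tilde{\bm V}^{-1})$,
where $\tilde{\bm V}=\nu(yy^\T)$ and $\tilde{\bm W}=\nu(D^2yy^\T)$.
\end{thm}

\section{Conclusions}
The likelihood theory of the BiNB-MTTINAR(1) process rests on a drift inequality, a
termwise bound on derivatives and the inversion formula (\ref{inv}). Besides being short,
the argument gives the existence and almost sure convergence of the global maximizer, and
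it reduces the sandwich covariance to $\bm I^{-1}$. In other first-order thinning models
the probability of a jump to zero is again a simple product, so the same method may be
useful there.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
Apart from elementary analysis (Fatou, Scheff\'e, Dini) and standard facts of probability
(the $L^q$ law of large numbers for i.i.d.\ variables, Cram\'er--Wold, Slutsky), we use
three textbook theorems. For the first two see Chung (1967, Part I, \S\S6, 7, 15), and
for the third see Hall and Heyde (1980, Corollary 3.1).
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(F1)] For an irreducible aperiodic chain on a countable set, either $P^t(i,j)\to0$
for all $i,j$, or the chain is positive recurrent and $P^t(i,j)\to\pi_j>0$, where $\pi$
is its stationary distribution.
\item[(F2)] For an irreducible chain on a countable set with a stationary distribution
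$\mu$, the time averages of a $\mu$-integrable function converge almost surely to its
$\mu$-mean, for any initial law.
\item[(F3)] For each $n$, let $\eta_{nt}$, $1\le t\le n$, be square integrable martingale
differences for a fixed filtration $(\mathcal F_t)$. Suppose that
$\sum_t\E(\eta_{nt}^21\{|\eta_{nt}|>\varepsilon\}\mid\mathcal F_{t-1})$ converges in
probability to a constant $\sigma^2$ for $\varepsilon=0$, and to $0$ for each
$\varepsilon>0$. Then $\sum_t\eta_{nt}\dto N(0,\sigma^2)$.
\end{enumerate}

\pf{Proposition \ref{erg}}
The chain is irreducible and aperiodic because $P>0$. Given $X_{t-1}=i>r$, the variable
$X_t$ is distributed as $\xi_1+\dots+\xi_i+Z$. Here the $\xi$'s are i.i.d.\ with mean
$\phi<1$, and $\xi_1$ and $Z$ have laws free of $i$ with all moments finite. For an
integer $q\ge1$, the law of large numbers in $L^q$ gives
$i^{-q}\,\E(X_t^q\mid X_{t-1}=i)\to\phi^q<1$ as $i\to\infty$. So there are $a\in(0,1)$ and
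$c<\infty$, depending on $q$, such that for all $i$ and $t$,
\begin{equation}\label{drift}
\sum_jP(i,j)j^q\le ai^q+c,\qquad\text{and by iteration}\qquad
\sum_jP^t(i,j)j^q\le i^q+\frac{c}{1-a}.
\end{equation}
By Markov's inequality, the laws $P^t(0,\cdot)$ all give mass at least $1/2$ to one finite
set. This excludes the first alternative in (F1). Fatou's lemma and (\ref{drift}) then
give $\sum_j\pi_jj^q\le c/(1-a)$. \hfill$\square$

\pf{Proposition \ref{lim}}
(i) The pairs $(X_{t-1},X_t)$ form an irreducible chain with stationary distribution
$\nu$, and $\nu(w^q)<\infty$ by Proposition \ref{erg}. By (F2) there is an event
$\Omega_0$ of probability one on which $\nu_n(i,j)\to\nu(i,j)$ and
$\nu_n(w^q)\to\nu(w^q)$ for all $i,j,q\in\N$. If $\|f_n\|\le Cw^q$, then
\[
\|\nu_n(f_n)-\nu(f)\|\le C\sum_{i,j}w(i,j)^q\,|\nu_n(i,j)-\nu(i,j)|+\nu(\|f_n-f\|).
\]
On $\Omega_0$ the first term tends to $0$ by Scheff\'e's lemma, and the second by
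dominated convergence.

(ii) By the Cram\'er--Wold device and conditioning on $X_0$, we may take $f$ scalar and
$X_0$ constant. The martingale differences $\eta_{nt}=f(X_{t-1},X_t)/\sqrt n$ are square
integrable by (\ref{drift}). The sum of conditional expectations in (F3) equals
$\nu_n(v_n)$, where
\[
v_n(i)=\sum_jP(i,j)f(i,j)^2\,1\{|f(i,j)|>\varepsilon\sqrt n\}
\]
is polynomially bounded, again by (\ref{drift}). For $\varepsilon=0$, $v_n$ is free of $n$
and $\nu(v_n)=\nu(f^2)$. For $\varepsilon>0$, $v_n\to0$ pointwise. Now apply (i) and (F3).
\hfill$\square$

\pf{Proposition \ref{ker}}
(i) We have $p_1(i,0)=(1-\phi_1)^ie^{-\lambda}$ and
$p_2(i,0)=(1+\phi_2)^{-i}(1+\lambda)^{-1}$. Call the three probabilities in (\ref{inv})
$\alpha,\beta,\gamma$. The states $0$ and $1$ lie in the lower regime and $r+1$ lies in
the upper one, so $G$ is given by
\begin{align*}
R=0:&\quad\lambda=-\log\alpha,&&\phi_1=1-\beta/\alpha,&&
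\phi_2=\{(1+\lambda)\gamma\}^{-1/(r+1)}-1;\\
R=1:&\quad\lambda=1/\alpha-1,&&\phi_2=\alpha/\beta-1,&&
\phi_1=1-(e^{\lambda}\gamma)^{1/(r+1)}.
\end{align*}

(ii) Let $\rho$ be a term of either sum in (\ref{trans}). Up to a constant free of $\bt$,
$\log\rho$ is a linear combination of the smooth functions
\[
\log\phi_1,\quad\log(1-\phi_1),\quad\log\phi_2,\quad\log(1+\phi_2),\quad
\lambda,\quad\log\lambda,\quad\log(1+\lambda),
\]
with coefficients at most $w$ in absolute value. Its first and second derivatives are
therefore $O(w)$, uniformly in $\bt\in K$ and $m$. Hence $\|\nabla\rho\|\le Cw\rho$ and
$\|\nabla^2\rho\|\le Cw^2\rho$, and summing over $m$ gives the last two bounds. For the
term $m=0$ the constant is $-\log j!$ or $0$. Since $\log j!\le j^2$, this term gives
$0\ge\log P_{\bt}\ge\log\rho\ge-Cw^2$.

(iii) Fix $i$. The series $\sum_jw(i,j)^2P_{\bt}(i,j)$ has nonnegative continuous terms,
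and by (\ref{mv}) its sum is a polynomial in $\bt$. By Dini's theorem it converges
uniformly on compact sets. By (ii), so do the two series in (iii). Thus
$\sum_jP_{\bt}(i,j)=1$ may be differentiated twice term by term. \hfill$\square$

\pf{Theorem \ref{main}}
Until the final passage to the limit in distribution, we work at a fixed outcome in
$\Omega_0$. Let $K\subset\Theta$ be a closed ball centred at $\bt_0$.

\step{Step 1:} \emph{If $Q_n$ are positive transition matrices on $\N$ with
$\nu_n(\log Q_n)\ge\nu_n(\log P)$, then $Q_n\to P$ entrywise.}

By diagonal extraction, it suffices to show that every entrywise limit $Q$ of a
subsequence equals $P$. The rows of $Q$ have sums at most $1$. Since $-\log Q_n\ge0$ and
$\nu_n(i,j)\to\nu(i,j)>0$, Fatou's lemma along the subsequence gives
\[
\nu(-\log Q)\le\liminf\nu_n(-\log Q_n)\le\lim\nu_n(-\log P)=\nu(-\log P)<\infty,
\]
where the last limit comes from Propositions \ref{lim}(i) and \ref{ker}(ii). Thus $Q>0$
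and $\nu(\log(Q/P))\ge0$. Also $\nu(Q/P)=\sum_{i,j}\pi_iQ(i,j)\le1$. Therefore
\[
\nu\Big(\frac QP-1-\log\frac QP\Big)\le0.
\]
The function $x-1-\log x$ is positive except at $x=1$, and $\nu$ charges every pair.
Hence $Q=P$.

\step{Step 2:} \emph{Existence and consistency.}
Let $\Theta_n=\{\bt\in\Theta:\ell_n(\bt)\ge\ell_n(\bt_0)\}$. For any choice of
$\bt_n\in\Theta_n$, Step 1 gives $P_{\bt_n}\to P$, and then (\ref{inv}) gives
$\bt_n\to\bt_0$. As the choice was arbitrary, $\Theta_n\subset K$ for all large $n$. For
such $n$, a maximizer of the continuous function $\ell_n$ over $K$ is a maximizer over
$\Theta$. Every maximizer belongs to $\Theta_n$, so $\cml\to\bt_0$.

\step{Step 3:} \emph{The information.}
We have
\[
\nabla\log P_{\bt}=\frac{\nabla P_{\bt}}{P_{\bt}},\qquad
\nabla^2\log P_{\bt}=\frac{\nabla^2P_{\bt}}{P_{\bt}}
-(\nabla\log P_{\bt})(\nabla\log P_{\bt})^\T.
\]
By Proposition \ref{ker}(ii), these are $O(w)$ and $O(w^2)$ uniformly on $K$, so $\bm I$
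and $\bm J$ are finite. By Proposition \ref{ker}(iii), $\sum_jP(i,j)s(i,j)=\bm0$ for all
$i$, and $\bm J=-\bm I$. Suppose that $\bm u^\T\bm I\bm u=0$. Then
$\bm u^\T\nabla P_{\bt}(i,j)=0$ at $\bt_0$ for all $i,j$, and differentiating (\ref{inv})
at $\bt_0$ in the direction $\bm u$ gives $\bm u=\bm0$. So $\bm I$ is positive definite.

\step{Step 4:} \emph{Asymptotic normality.}
For large $n$, $\cml$ lies in $K$ and maximizes $\ell_n$ over the open set $\Theta$. Hence
\[
\bm0=\frac1n\nabla\ell_n(\cml)=\nu_n(s)+\nu_n(h_n)(\cml-\bt_0),\qquad
h_n=\int_0^1\nabla^2\log P_{\bt}\big|_{\bt=\bt_0+x(\cml-\bt_0)}\,dx.
\]
The functions $h_n$ are uniformly $O(w^2)$ by Step 3, and converge pointwise to
$\nabla^2\log P_{\bt}|_{\bt_0}$ by Step 2. So $\nu_n(h_n)\to\bm J$ by Proposition
\ref{lim}(i). Since $\bm J$ is invertible, almost surely for all large $n$,
\[
\sqrt n(\cml-\bt_0)=-\nu_n(h_n)^{-1}\sqrt n\,\nu_n(s).
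\]
Proposition \ref{lim}(ii) gives $\sqrt n\,\nu_n(s)\dto N(\bm0,\bm I)$, and Slutsky's lemma
finishes the proof. \hfill$\square$

\medskip
The main theorem is now proved. It remains to derive the by-products.

\pf{Corollary \ref{thr}}
Suppose that, at an outcome in $\Omega_0$, $\ell_n(\bt_n,r_n)\ge\ell_n(\bt_0,r)$ with
$r_n\ne r$ along a subsequence. By Step 1, the corresponding transition matrices converge
to $P$. The entry $(0,0)$ shows that $\lambda_n\to\lambda_0>0$. Pass to a further
subsequence along which $(\phi_{1,n},\phi_{2,n})$ converges in $[0,1]^2$ and one fixed
state $i\in\{r,r+1\}$ is put in the wrong regime by $r_n$. Formulas (\ref{trans}) and
(\ref{mv}) remain valid and continuous for $(\phi_1,\phi_2)\in[0,1]^2$. So $P(i,\cdot)$ is
both of the form $p_1(i,\cdot)$ and of the form $p_2(i,\cdot)$, with $\lambda=\lambda_0$.
By (\ref{mv}), the variance is at most the mean in the first case and exceeds it in the
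second. This is a contradiction. \hfill$\square$

\pf{Theorems \ref{clsthm} and \ref{varthm}}
The vectors $z(0),z(1),z(r+1)$ span $\mathbb{R}^3$, and $y(0),y(1),y(r+1),y(r+2)$ span
$\mathbb{R}^4$. So $\bm V$ and $\tilde{\bm V}$, the almost sure limits of $\nu_n(zz^\T)$
and $\nu_n(yy^\T)$, are invertible. Put $\bm\delta=\cls-\bt_0$. For large $n$ the normal
equations read
\[
\bm\delta=\nu_n(zz^\T)^{-1}\nu_n(zU),\qquad
\hat{\bv}-\bv_0=\nu_n(yy^\T)^{-1}
\big\{\nu_n(yD)-2\nu_n(Uyz^\T)\bm\delta+\nu_n\big(y(z^\T\bm\delta)^2\big)\big\}.
\]
By (\ref{mv}), $U$ and $D$ have mean zero under each row of $P$. Proposition \ref{lim} and
Slutsky's lemma now give Theorem \ref{clsthm}, and also $\nu_n(Uyz^\T)\to\bm0$ almost
surely. The last two terms in braces therefore tend to zero almost surely and are
$o_p(n^{-1/2})$. Applying Proposition \ref{lim} to $yD$ gives Theorem \ref{varthm}.
\hfill$\square$

\section*{References}
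{\small
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}
\setlength{\itemsep}{1pt}\setlength{\parsep}{0pt}}
\item Amemiya, T. (1985). \emph{Advanced Econometrics}. Harvard University Press.
\item Bahadur, R.R. (1971). \emph{Some Limit Theorems in Statistics}. SIAM.
\item Billingsley, P. (1961). \emph{Statistical Inference for Markov Processes}.
University of Chicago Press.
\item Chung, K.L. (1967). \emph{Markov Chains with Stationary Transition Probabilities},
2nd ed. Springer.
\item Cram\'er, H. (1946). \emph{Mathematical Methods of Statistics}. Princeton University
Press.
\item Drost, F.C., van den Akker, R., Werker, B.J.M. (2008). Local asymptotic normality
and efficient estimation for INAR($p$) models. \emph{J. Time Ser. Anal.} 29, 783--801.
\item Drost, F.C., van den Akker, R., Werker, B.J.M. (2009). Efficient estimation of
auto-regression parameters and innovation distributions for semiparametric integer-valued
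AR($p$) models. \emph{J. R. Stat. Soc. B} 71, 467--485.
\item Fan, Y., Wang, D. (2024). Bivariate first-order random coefficient integer-valued
autoregressive processes based on modified negative binomial operator. arXiv:2404.17843.
\item Foster, F.G. (1953). On the stochastic matrices associated with certain queuing
processes. \emph{Ann. Math. Statist.} 24, 355--360.
\item Franke, J., Seligmann, T. (1993). Conditional maximum likelihood estimates for
INAR(1) processes and their application to modelling epileptic seizure counts. In
T. Subba Rao (ed.), \emph{Developments in Time Series Analysis}, 310--330. Chapman \& Hall.
\item Freeland, R.K., McCabe, B.P.M. (2004). Analysis of low count time series data by
Poisson autoregression. \emph{J. Time Ser. Anal.} 25, 701--722.
\item Hall, P., Heyde, C.C. (1980). \emph{Martingale Limit Theory and Its Application}.
Academic Press.
\item Kiefer, J., Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in
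the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27,
887--906.
\item Louis, T.A. (1982). Finding the observed information matrix when using the EM
algorithm. \emph{J. R. Stat. Soc. B} 44, 226--233.
\item Monteiro, M., Scotto, M.G., Pereira, I. (2012). Integer-valued self-exciting
threshold autoregressive processes. \emph{Comm. Statist. Theory Methods} 41, 2717--2737.
\item Rao, C.R. (1958). Maximum likelihood estimation for the multinomial distribution
with infinite number of cells. \emph{Sankhy\=a} 20, 211--218.
\item Risti\'c, M.M., Bakouch, H.S., Nasti\'c, A.S. (2009). A new geometric first-order
integer-valued autoregressive (NGINAR(1)) process. \emph{J. Statist. Plann. Inference}
139, 2218--2226.
\item Sheng, D., Wang, D., Sun, L. (2023). A new first-order mixture integer-valued
threshold autoregressive process based on binomial thinning and negative binomial
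thinning. arXiv:2309.01862.
\item Steutel, F.W., van Harn, K. (1979). Discrete analogues of self-decomposability and
stability. \emph{Ann. Probab.} 7, 893--899.
\item Tong, H. (1983). \emph{Threshold Models in Non-linear Time Series Analysis}.
Springer.
\item Tweedie, R.L. (1983). The existence of moments for stationary Markov chains.
\emph{J. Appl. Probab.} 20, 191--196.
\item Wang, C., Liu, H., Yao, J.-F., Davis, R.A., Li, W.K. (2014). Self-excited threshold
Poisson autoregression. \emph{J. Amer. Statist. Assoc.} 109, 777--787.
\item Yang, K., Wang, D., Jia, B., Li, H. (2018). An integer-valued threshold
autoregressive process based on negative binomial thinning. \emph{Statist. Papers} 59,
1131--1160.
\end{list}}
\end{document}
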